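# On the Group Size Needed to Learn Monotone Formulae

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We investigate how many examples with a common label must be seen together before that label can be recognized, and how this number falls as the learner does more work. Kearns, Li, Pitt and Valiant [13] introduced this task as *group learning*. Their Theorem 17 states that, under uniform distributions, monotone DNF can be group learned in polynomial time with groups of some polynomial size. Our aim is to find the price of making the groups smaller.

We measure work in the statistical query model of [12], extended so that the learner may also use a fixed polynomial number of examples in any way it likes. For monotone functions of $n$ variables and groups of size $m$, we show that the least possible cost is

$$n^{O(1)}\ \text{ if }\ m\ge \frac{Cn}{\log^2 n},\qquad\qquad n^{\Theta(\sqrt{n/m})}\ \text{ if }\ C\le m\le \frac{cn}{\log^2 n},$$

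where $c$ and $C$ are positive constants. Dividing the group size by a constant thus raises the cost from a fixed polynomial to $n^{\Theta(\log n)}$. This jump occurs already for monotone formulae of polynomial size.

Group learning is polynomially equivalent to weak learning [14], and most earlier work concerns the latter. Accuracy $\frac12+\Omega(\log n/\sqrt n)$ is attainable in polynomial time [19]. The closest lower bound is that of Blum, Burch and Langford [4]: accuracy $\frac12+K/\sqrt n$ requires $2^{\Omega(K)}$ examples or membership queries once $K$ exceeds a multiple of $\log n$ (see also [3,20]). That bound leaves room for a gradual trade-off, in which time $n^{O(k)}$ improves the advantage by a factor $k$. For monotone representations of polynomial size, hardness was known at accuracy $\frac12+o(1)$ for statistical queries [9], and at $\frac12+n^{-1/2+\epsilon}$ under cryptographic assumptions [8].

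Our results are a construction, the lower bounds it yields, and matching algorithms.

In section 3 we modify a random monotone DNF so as to erase the low-order statistics that reveal its terms. The modified function is still monotone, boolean and computed by a small formula.

In section 4 we deduce that accuracy $\frac12+K/\sqrt n$ costs $n^{\Omega(K)}$ in our model, together with the corresponding bound for groups. It follows that the $2^{O(I^2)}$ bound of O'Donnell and Servedio [18] for monotone functions of total influence $I$ is optimal for statistical queries. Counting examples could not prove this, since such functions are approximated by $2^{O(I\log I)}$ Fourier coefficients [15].

In section 5 we obtain the matching upper bounds by adapting the methods of [6,11,16,19] to targets whose positive or negative examples may be exponentially rare.

The lower bounds use no complexity assumption, but they apply only to the model just described. Our hard formulae are not in disjunctive normal form, and the best group size for polynomial-size monotone DNF remains open.

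## 2 Definitions

Logarithms are to base 2, and $n$ is always larger than a suitable absolute constant. For $x\in\{0,1\}^n$, let $|x|$ be the number of ones in $x$, and let $Th_k(x)=1$ iff $|x|\ge k$. The inner product $\langle f,g\rangle=\mathbf E[fg]$ and the norm $\|f\|$ refer to the uniform distribution $U$. Put $\chi_S(x)=\prod_{i\in S}(2x_i-1)$ and $\hat f(S)=\langle f,\chi_S\rangle$.

A *monotone formula* uses only AND and OR. For a monotone $f:\{0,1\}^n\to\{0,1\}$, let $I_i(f)$ be the probability that flipping $x_i$ changes $f$, so that $I_i(f)=2\hat f(\{i\})$. The *total influence* is $I(f)=\sum_i I_i(f)$. Targets are nonconstant, and $D^+$ and $D^-$ are uniform on $f^{-1}(1)$ and $f^{-1}(0)$.

**Definition 1** *A* test *for groups of size $m$ is a boolean function $H$ of $m$ points. Let $G^+$ and $G^-$ consist of $m$ independent draws from $D^+$ and $D^-$. The* advantage *of $H$ is $\mathbf E H(G^+)-\mathbf E H(G^-)$. An algorithm* learns a class with group size $m$ *if, for every target in the class, with probability at least $0.9$ it outputs a test with $\mathbf EH(G^+)\ge0.9$ and $\mathbf EH(G^-)\le0.1$.*

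The expected advantage of such an algorithm is at least $0.9\cdot0.8-0.1>\frac12$. The case $m=1$ is ordinary learning with constant error.

**Definition 2** *A* statistical learner of cost $Q$ *asks at most $Q$ queries. A query names one of $D^+,D^-$ and a function $q:\{0,1\}^n\to[-1,1]$. Any number within $1/Q$ of the expectation of $q$ under that distribution is a legal answer, and the learner must succeed for all legal answers. The learner may be randomized, and may also draw a stated number of examples from $D^+$ and $D^-$.*

The queries represent averages over a large sample. The separately counted examples may be stored and compared, as in the algorithm of [13]. In the lower bounds we place no limit on the computation done by the learner or by its test.

We use Hoeffding's inequality throughout.

**Fact 1.** If $Y_1,\dots,Y_s$ are independent, have mean zero and satisfy $|Y_i|\le y$, then $\Pr(|\sum Y_i|>ty\sqrt s)\le2e^{-t^2/2}$.

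## 3 A Cancellation Argument

We start from a random DNF with about $2^K$ terms of length $K$, as in [4,21]. Each term leaves a trace on the Fourier coefficient of every subset of its variables, and statistics of this kind can be used to find the terms [10]. We shall erase the traces on small subsets. Removing a low-degree part is the method of [7], where the change is charged to noise in the labels. Here there is no noise, and the change must preserve monotonicity.

Values on a single Hamming level can be chosen freely, as in [6,8], but a learner could avoid any known set on which we made corrections. We therefore use further random terms to create a hidden set of free points on every central level. These terms leave traces too, and a cyclic identity makes those traces cancel one another.

**Theorem 1** *Let $K$ be a multiple of $400$ with $160\log n\le K\le\sqrt n/10$. Put $\Lambda=2^{K/16}$ and $\zeta=n^{-K/4000}$. There are a fixed function $F:\{0,1\}^n\to[0,1]$ and a random pair $(f,f_0)$ of boolean functions with the following properties. Here $X$ is a list of $2\Lambda$ independent uniform points, independent of the pair.*

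*(a) $f$ is nonconstant and has a monotone formula of size $2^{O(K)}$.*

*(b) $\|F-\frac12\|\le K/\sqrt n$.*

*(c) $f$ and $f_0$ agree on $X$ with probability at least $1-1/n$. The law of $(X,f_0(X))$ is within variation distance $1/n$ of the law in which each point $x$ of $X$ is independently labeled $1$ with probability $F(x)$.*

*(d) There is an event $\mathcal E$ of probability at least $1-1/n$ such that, for every rule selecting a function $q:\{0,1\}^n\to[-1,1]$ from $(X,f_0(X))$,*
$$\Pr\big(\mathcal E\text{ and }|\langle f-F,q\rangle|>\zeta\big)\le\zeta^2 .$$

**Proof:** Note that $\Lambda\ge n^{10}$. Set
$$d=K/200,\qquad r=\lceil\log n\rceil,\qquad M=\Lambda^{14},\qquad\eta=\Lambda^{-6}.$$
Call an integer $k$ a *level* if $|k-n/2|\le n/K$, and let $W$ be the set of points whose weight is a level. For $x\in W$ write $p=|x|/n$ and $\alpha=p^K$. Then $\Lambda^{-16}/8\le\alpha\le8\Lambda^{-16}$.

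*The terms.* A random term is the conjunction of $K$ variables chosen independently and uniformly, with repetition allowed. Choose independently $\lfloor2^K\ln2\rfloor$ *base* terms and, for each level, $r$ *packets* of $M$ terms each. List them as $T_1,\dots,T_N$, with the base terms first and the others in increasing order of level. Then $N\le2^K$. Let $a_s(x)$ be the value of $T_s$ at $x$.

A term is *active* at $x\in W$ if it is a base term or its level is less than $|x|$. The active terms are $T_1,\dots,T_t$, where $t$ depends only on $|x|$.

Both $f$ and $f_0$ are $0$ below $W$ and $1$ above $W$. For $x\in W$, let $f_0(x)=1$ iff $x$ satisfies an active term, and let
$$f(x)=f_0(x)\vee\big(B(x)\wedge[x\text{ satisfies a term of level }|x|]\big),$$
where $B$ is defined below. For any choice of $B$ the function $f$ is monotone. Indeed, if $x<y$ lie in $W$ and $f(x)=1$, then $x$ satisfies a term that is active at $y$.

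*The trace of one term.* Fix $x\in W$. For a random term with indices $i_1,\dots,i_K$, the quantities $z_j=x_{i_j}-p$ are independent and have mean zero. The value of the term is
$$a=\prod_{j=1}^K(p+z_j)=\sum_{S\subseteq[K]}p^{K-|S|}\prod_{j\in S}z_j=\alpha+\ell+h,$$
where $\ell$ collects the sets with $1\le|S|<d$ and $h$ those with $|S|\ge d$. We write $\ell_s,h_s$ for the parts of $a_s$, and set $h_s=0$ outside $W$. The part $\ell$ has mean zero. Since $|z_j|\le2p$,
$$|\ell|\le\alpha\,2^d(eK/d)^d\le\alpha\Lambda\le8\Lambda^{-15}.\tag{1}$$

Whenever $a=1$, the part $\ell$ takes a value $\ell^*$ that depends only on $p$. Put $\kappa=1/(1-\ell^*)$, so that $|\kappa-1|\le9\Lambda^{-15}$. From $a\ell=a\ell^*$ and $1+\kappa\ell^*=\kappa$ we obtain
$$g_s:=(1-a_s)(1+\kappa\ell_s)=1-\kappa\alpha-\kappa h_s.\tag{2}$$
Thus a small multiplicative correction removes $\ell_s$. The part that remains is nearly invisible to any one query.

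**Claim 1.** For any fixed $\phi:\{0,1\}^n\to[-2,2]$, we have $\mathbf E\langle h_s,\phi\rangle^2\le2^{K+2}\zeta^5$.

**Proof.** Write $p_x=|x|/n$, and let
$$\rho(x,y)=\frac1n\sum_i(x_i-p_x)(y_i-p_y)=\frac1n\sum_i(x_i-p_x)(y_i-\tfrac12).$$
The indices of the term are independent, $|\rho|\le1$, and $d$ is even. Hence for $x,y\in W$,
$$|\mathbf E\,h_s(x)h_s(y)|=\Big|\sum_{|S|\ge d}(p_xp_y)^{K-|S|}\rho^{|S|}\Big|\le2^K\rho^d .$$
For fixed $x$ and uniform $y$, $\rho$ is a weighted sum of independent signs with variance at most $1/n$. Its $d$th moment is at most the corresponding Gaussian moment, and so at most $(d/n)^{d/2}\le n^{-d/4}=\zeta^5$. Now expand $\langle h_s,\phi\rangle^2$ as an average over $x$ and $y$. □

*The correction.* Fix $x\in W$, and index the packets of level $|x|$ by $j$ modulo $r$. Define
$$y_j=\frac1{M\alpha}\sum_{T_s\in\text{packet }j}a_s,\qquad e_j=\frac1{M\alpha}\sum_{T_s\in\text{packet }j}\ell_s,\qquad\gamma_j=\sum_{i=0}^{r-1}(-1)^ie_{j-1}e_{j-2}\cdots e_{j-i},$$
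where an empty product is $1$. Observe that $\gamma_j$ does not depend on packet $j$. Define also
$$R_s=\prod_{u\le s}(1+\kappa\ell_u),\qquad b=1-(1-\eta)R_t,\qquad w=\frac1r\sum_j\gamma_jy_j,\qquad\beta=bw.$$
Here $b$ is the correction that the active terms require, and the weight $w$ moves it onto the free points.

Choose a uniformly random affine map from $GF(2)^n$ to itself, and read its value at $x$ as a binary fraction $\xi(x)\in[0,1)$. These fractions are pairwise independent. Let $B(x)=1$ iff $\xi(x)<\beta(x)$. Finally, let $F=f_0$ outside $W$, and on $W$ let
$$F=1-(1-\eta)(1-\kappa\alpha)^t .$$
This function does not depend on any random choice.

**Claim 2.** With probability at least $1-n^{-2}$ over the terms, for all $x\in W$, $s$ and $j$,
$$|R_s-1|\le\eta,\qquad|e_j|\le\Lambda^{-5},\qquad y_j\le8n\Lambda^2.$$
On this event, which we call $\mathcal E_1$, we have $0\le b\le2\eta$, $\frac12\le\gamma_j\le2$ and $0\le\beta\le1$.

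**Proof.** By (1) and Fact 1, each of the inequalities
$$\Big|\sum_{u\le s}\ell_u\Big|\le8n\Lambda^{-7},\qquad|e_j|\le n\Lambda^{-6}$$
fails with probability at most $2e^{-n^2/2}$. Since $\sum_u\ell_u^2\le64\Lambda^{-14}$, the first gives $|\ln R_s|\le9n\Lambda^{-7}$, and hence $|R_s-1|\le\eta$.

The probability that $x$ satisfies at least $n$ terms of a packet is at most $(M\alpha)^n\le(8\Lambda^{-2})^n$. Otherwise $y_j\le n/(M\alpha)\le8n\Lambda^2$. Take a union bound over $x$, $s$ and $j$. The bounds on $b$ and $\gamma_j$ follow from their definitions, and give $0\le\beta\le32n\Lambda^{-4}$. □

Let $\bar f=1-(1-f_0)(1-\beta)$ on $W$, and $\bar f=f_0$ elsewhere. Note that $\beta(x)=0$ if $x$ satisfies no term of level $|x|$. So for terms in $\mathcal E_1$, the mean of $f(x)$ over $\xi$ is within $2^{-n}$ of $\bar f(x)$.

**Claim 3.** There are random functions $\psi_s:\{0,1\}^n\to[-2,2]$, with $\psi_s$ determined by the terms other than $T_s$, such that on $\mathcal E_1$
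$$\Big|\bar f-F-\sum_{s=1}^N\psi_sh_s\Big|\le n^{-5K/16}\quad\text{at every point.}$$

**Proof.** Outside $W$ take $\psi_s=0$. On $W$, equation (2) gives $(1-f_0)(1-b)=(1-\eta)\prod_{s\le t}g_s$. Therefore
$$\bar f-F=(1-\eta)\Big((1-\kappa\alpha)^t-\prod_{s\le t}g_s\Big)+(1-f_0)\,b\,(w-1).\tag{3}$$
The first difference telescopes:
$$(1-\kappa\alpha)^t-\prod_{s\le t}g_s=\sum_{s\le t}\kappa(1-\kappa\alpha)^{t-s}\Big(\prod_{u<s}g_u\Big)h_s.$$
For the second part of (3), let $\sigma_i=\sum_je_{j-1}\cdots e_{j-i}$. Then
$$\sum_j(1+e_j)\gamma_j=\sum_{i=0}^{r-1}(-1)^i(\sigma_i+\sigma_{i+1})=r-(-1)^r\,r\prod_je_j .$$
Since $y_j=1+e_j+(M\alpha)^{-1}\sum_{T_s\in\text{packet }j}h_s$, it follows that
$$w-1=\sum_j\frac{\gamma_j}{rM\alpha}\sum_{T_s\in\text{packet }j}h_s\;-\;(-1)^r\prod_je_j .$$

Substitute both expansions in (3). The coefficient of $h_s(x)$ is

- $(1-\eta)\kappa(1-\kappa\alpha)^{t-s}\prod_{u<s}g_u$, if $T_s$ is active at $x$;
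- $(1-f_0)b\gamma_j/(rM\alpha)$, if $T_s$ is in packet $j$ of level $|x|$;
- zero otherwise.

In no case does it depend on $T_s$. Let $\psi_s(x)$ be this coefficient truncated to $[-2,2]$. On $\mathcal E_1$ the first expression is at most $\kappa(1+\eta)$ in absolute value and the second is at most $32\Lambda^{-4}$, so truncation changes nothing. The remainder is at most $\prod_j|e_j|\le\Lambda^{-5r}\le n^{-5K/16}$. □

We can now verify the four properties.

*Property (a).* Fix a level $k$. On this level $p,\alpha,\kappa,\eta$ are fixed rationals with $O(K\log n)$ bits, and each $a_s$ and $\ell_s$ is a function of $K$ input bits. After fixed denominators are cleared, the condition $\xi<\beta$ compares two integers. They are computed by a constant number of layers of iterated sums and products, each having $2^{O(K)}$ operands of $2^{O(K)}$ bits.

Iterated addition and multiplication of integers have bounded fan-in circuits of logarithmic depth [1]. So on level $k$, the function $B$ has a formula of size $2^{O(K)}$.

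Following Berkowitz [2], push all negations to the inputs and replace $\bar x_i$ by the condition that at least $k$ of the other variables equal $1$. This preserves the value on level $k$. Threshold functions have monotone formulae of polynomial size [22], so we obtain a monotone formula $B_k$ of size $2^{O(K)}$.

Let $k_0$ and $k_1$ be the least and greatest levels. Let $\Phi$ be the OR of the base terms, and $\Phi_k$ the OR of the terms of level $k$. Then
$$f=Th_{k_1+1}\vee(Th_{k_0}\wedge\Phi)\vee\bigvee_k\Big(\Phi_k\wedge\big(Th_{k+1}\vee(Th_k\wedge B_k)\big)\Big).$$
Also $f(0^n)=0$ and $f(1^n)=1$.

*Property (b).* On $W$,
$$\big|F-\big(1-(1-\alpha)^t\big)\big|\le\eta+N\alpha|\kappa-1|\le2\eta.\tag{4}$$
Since $|t-2^K\ln2|\le nrM+1$, the quantity $(1-\alpha)^t$ differs from $2^{-(2p)^K}$ by at most $(nrM+1)\alpha+N\alpha^2\le n^{-3}$. The function $2^{-(2p)^K}$ equals $\frac12$ at $p=\frac12$, and its derivative has absolute value at most $K/(ep)\le K$ in the relevant range. Hence
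$$|F-\tfrac12|\le K\,\big||x|/n-\tfrac12\big|+n^{-2}.$$
This also holds outside $W$, where the right side exceeds $1$. Taking norms gives $\|F-\frac12\|\le K/(2\sqrt n)+n^{-2}$.

*Property (c).* If $f(x)\ne f_0(x)$, then $x$ satisfies a term of its own level. This happens somewhere in $X$ with probability at most $2\Lambda\cdot8r\Lambda^{-2}\le1/n$.

Except with probability $2\Lambda^2e^{-n/200}$, no two points of $X$ have more than $0.3n$ ones in common. Fix such an $X$. Let the *pattern* $A_s\in\{0,1\}^{2\Lambda}$ mark the points of $X$ that lie in $W$ and at which $T_s$ is active and satisfied. The patterns are independent, and they determine $f_0(X)$.

Compare $A_s$ with a vector of independent bits having the same means $\pi_i$. In either vector, two given entries are both $1$ with probability at most $0.3^K$. So both laws give probability at least $1-\sum_i\pi_i$ to the zero vector, and at least $\pi_i-2\Lambda\,0.3^K$ to the $i$th unit vector. Their variation distance is therefore at most $4\Lambda^2\,0.3^K$.

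Summed over all terms, the distance is at most $4\Lambda^2\,0.6^K\le n^{-2}$. If the patterns have independent entries then the labels are independent, and by (4) their means are within $2\eta$ of $F$. This adds at most $4\Lambda\eta$ to the distance, which proves (c).

*Property (d).* Let $\mathcal E_2$ be the event that every pattern contains at most one $1$. The preceding estimates show that it fails with probability at most $2n^{-2}$. Put $\mathcal E=\mathcal E_1\cap\mathcal E_2$.

Fix $X$, so that $q$ is a function of the patterns. For each $s$, and each of the $2\Lambda+1$ vectors $v$ with at most one $1$, let $q_{s,v}$ be the function selected when $A_s$ is replaced by $v$. Then $\psi_sq_{s,v}$ is independent of $T_s$. On $\mathcal E_2$,
$$\Big|\sum_s\langle\psi_sh_s,q\rangle\Big|\le Y:=\sum_{s,v}|\langle h_s,\psi_sq_{s,v}\rangle|.$$
Claim 1 and the triangle inequality give
$$\mathbf EY^2\le N^2(2\Lambda+1)^2\,2^{K+2}\zeta^5\le2^{4K}\zeta^5.$$
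For large $n$ we have $\zeta\le2^{-5K}$, and so $\Pr(Y>\zeta/3)\le\zeta^2/2$.

Next fix terms in $\mathcal E_1$. This fixes $q$, while the values $f(x)$ remain pairwise independent. So $\langle f,q\rangle$ has variance at most $2^{-n}$, and its mean is within $2^{-n}$ of $\langle\bar f,q\rangle$. By Chebyshev's inequality and $K\le\sqrt n$, the probability that $|\langle f-\bar f,q\rangle|>\zeta/3$ is at most $\zeta^2/2$.

The remainder in Claim 3 is less than $\zeta/3$. Adding the three errors proves (d). □

## 4 Negative Results

Theorem 1 lets us answer a learner as though labels were independent coins of bias $F$. These coins are nearly fair, so small groups say little about their label.

**Theorem 2** *Let $K$ be as in Theorem 1. There is a class $A$ of monotone formulae of size $2^{O(K)}$, each satisfying $I(f)\le3K$ and $|\mathbf Ef-\frac12|\le2K/\sqrt n$, with the following property. Suppose a statistical learner draws at most $2^{K/20}$ examples, has cost at most $n^{K/5000}$, and outputs a test for groups of size $m$. Then for some target in $A$ and some legal answers, its expected advantage is at most $4K\sqrt{m/n}$.*

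**Proof:** We may assume $m\le n$, since otherwise the bound exceeds $1$. Let $L=\sum_i(2x_i-1)$. Let $A$ consist of the values of the random function $f$ for which
$$|\langle f-F,1\rangle|\le\zeta\quad\text{and}\quad|\langle f-F,L/n\rangle|\le\zeta.$$
By (d), $f\in A$ with probability at least $1-2/n$. For $f\in A$, property (b) gives the stated bound on $\mathbf Ef$, and also
$$I(f)=2\langle f,L\rangle\le2\|F-\tfrac12\|\,\|L\|+2n\zeta\le3K.$$

Let $F^+$ and $F^-$ be the distributions with densities $F/\mathbf EF$ and $(1-F)/(1-\mathbf EF)$. By (b), $0.4\le\mathbf EF\le0.6$. The *reference answer* to a query about $D^\pm$ is the expectation of $q$ under $F^\pm$. Our oracle gives the reference answer when it is legal, and the exact answer otherwise.

If $|\langle f-F,1\rangle|$ and $|\langle f-F,q\rangle|$ are both at most $\zeta$, then the reference answer is in error by at most $2\zeta/0.4\le n^{-K/5000}$. It is therefore legal.

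Given labels for $X$, run the learner as follows. From the first half of $X$, supply it with the first $2^{K/20}$ points of each label. From the second half, form groups $G^+$ and $G^-$ from the first $m$ points of each label. Let $Z=H(G^+)-H(G^-)$, where $H$ is the learner's test. If either half has too few points of some label, ask no queries and put $Z=0$. We compare three experiments.

*Experiment 1.* Label $X$ by $f$ and use our oracle. Given $f$ and any label sequence without a shortage, the selected points are independent draws from $D^+$ and $D^-$. So $\mathbf EZ$ equals the learner's expected advantage, averaged over $f$, up to the probability of a shortage.

*Experiment 2.* Label $X$ by $f_0$ and always give the reference answer. Once the learner's coins are fixed, each of its queries is selected from $(X,f_0(X))$. Apply (d) to every query and to the constant $1$, and use the first part of (c). Experiments 1 and 2 then coincide except with probability
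$$2/n+(n^{K/5000}+1)\zeta^2\le3/n.$$

*Experiment 3.* Label each point $x$ independently with bias $F(x)$, and give the reference answers. By (c), this is within variation distance $1/n$ of Experiment 2. A shortage has probability $e^{-\Omega(\Lambda)}$ here, and hence $O(1/n)$ in Experiment 1.

In Experiment 3, in the absence of a shortage, $G^+$ and $G^-$ are independent of $H$ and have laws $(F^+)^m$ and $(F^-)^m$. The relative entropy of $F^\pm$ from $U$ is at most its $\chi^2$-divergence, which by (b) is at most $6.25K^2/n$. By Pinsker's inequality, each group is within variation distance $1.8K\sqrt{m/n}$ of $U^m$. Hence $\mathbf EZ\le3.6K\sqrt{m/n}$.

The learner's expected advantage, averaged over $f$, is thus at most $3.6K\sqrt{m/n}+O(1/n)$. Conditioning on $f\in A$ changes this average by $O(1/n)$, and some member of $A$ is no better than the average. □

**Corollary 3** *For every constant $a$ there is a class of polynomial-size monotone formulae on which a statistical learner with $n^a$ examples and cost $n^{(\log n)/32}$ can guarantee expected advantage only $O(\sqrt{m/n}\,\log n)$. In particular, it needs groups of size $\Omega(n/\log^2n)$.*

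**Proof:** In Theorem 2, take the least multiple $K$ of $400$ with $K\ge\max(160,20a)\log n$. □

The same bounds hold for the usual statistical queries on uniformly drawn labeled examples. All targets in $A$ have $\mathbf Ef$ within $\zeta$ of one known number, so such a query can be simulated by two of ours, with a constant-factor change in cost. Moreover, a hypothesis with advantage $\delta$ has accuracy at most $\frac12+\frac\delta2+|\mathbf Ef-\frac12|$. So the advantage of order $\log n/\sqrt n$ achieved in [19] cannot be improved by more than an absolute constant factor with statistical queries of cost $n^{o(\log n)}$.

**Corollary 4** *Let $I\le\sqrt n$ be sufficiently large. Suppose a statistical learner draws no examples and learns, with group size $1$, all monotone $f$ with $I(f)\le I$ and $\frac14\le\mathbf Ef\le\frac34$. Then its cost is $2^{\Omega(I\min(I,\log n))}$.*

**Proof:** Let $K$ be the largest multiple of $400$ not exceeding $I/10$, and let $n'=\min(n,\lfloor2^{K/160}\rfloor)$. Then $160\log n'\le K\le\sqrt{n'}/10$.

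The learner yields a learner for functions of $n'$ variables: average each query over the other variables, and fix those variables at random in the final test. This preserves the expected advantage. Since $4K/\sqrt{n'}<\frac12$, Theorem 2 shows that the cost exceeds $(n')^{K/5000}$. □

For constant error, the known upper bounds are $n^{O(I)}$ [6,16] and $\mathrm{poly}(n)\,2^{O(I^2)}$ [18]. Corollary 4 matches the better of the two for every $I$. Since polynomial-size DNF has total influence $O(\log n)$, the corollary also bears on that class. A polynomial-time statistical algorithm for monotone DNF would have to use more than monotonicity and this bound on influence.

## 5 Positive Results

Write $\mu=\mathbf Ef$ and $v=\mu(1-\mu)$. The *gap* of a real function $\phi$ is
$$\mathrm{gap}(\phi)=\mathbf E_{D^+}\phi-\mathbf E_{D^-}\phi=\langle f-\mu,\phi\rangle/v .$$
A bounded function with gap $\gamma$ classifies groups of size $O(1/\gamma^2)$, so it is enough to find one. For balanced targets, the polynomial-time part of the next theorem is due to O'Donnell and Wimmer [19].

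**Theorem 5** *For $1\le K\le\sqrt n/3000$, monotone functions can be learned with group size $O(n/K^2)$ by a statistical learner that draws no examples and has cost and running time $n^{O(K)}$. There is a constant $c_0>0$ such that, for $K\le c_0\log n$, the cost and running time are polynomial in $n$.*

**Proof:** Let $\gamma=K/\sqrt n$ and $D=\lceil2^{16}K\rceil$. Choose $c_0$ so that $K\le c_0\log n$ implies $9^D\le n^{1/10}$. Let $\mathrm{clip}$ denote truncation to $[-1,1]$.

**Learning Algorithm:**

Step 1. Take as candidates the functions $x_1,\dots,x_n$ and $Th_1,\dots,Th_n$.

Step 2. If $K>c_0\log n$, obtain an estimate $\delta_S$ of $\mathrm{gap}(\chi_S)$ to within $n^{-D}$ for every $S$ with $1\le|S|\le D$. Put $\tilde P=\sum_S\delta_S\chi_S$. Add the candidates $\mathrm{clip}(2^{-j}\tilde P)$ for $0\le j\le n+1$.

Step 3. Estimate the mean of each candidate under $D^+$ and $D^-$ to within $\gamma/10$, and select the candidate with the largest estimated gap. Output the test that compares its average over the group with the midpoint of its two estimated means.

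The cost and running time are as stated. Suppose some candidate has gap at least $\gamma$. Then the selected one has estimated gap at least $0.8\gamma$, so its true means lie at least $0.3\gamma$ from the midpoint, on the correct sides. By Fact 1, groups of size $O(1/\gamma^2)$ suffice.

It remains to find such a candidate, assuming that every $Th_k$ has gap less than $\gamma$. Let $P=\sum_{1\le|S|\le D}\hat f(S)\chi_S$. Replacing $f(x)$ by $1-f(\bar x)$ preserves $v$, $\|P\|$ and the gaps of the variables, and permutes the gaps of the thresholds. In Claims 1 and 2 we may therefore assume $\mu\le\frac12$.

**Claim 1.** $\|P\|^2\ge v/1024$.

**Proof.** Let $\mu_k$ be the mean of $f$ on the points of weight $k$. It is nondecreasing in $k$. Put $k_-=\lfloor n/2-\sqrt n\rfloor$ and $k_+=\lceil n/2+\sqrt n\rceil$.

For large $n$, each of the events $|x|\le k_-$ and $|x|\ge k_+$ has probability at least $1/50$ under $U$. By our assumption on the thresholds, its probability under $D^+$ differs from this by at most $\gamma$. Averaging $f$ over each event gives
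$$\mu(1-50\gamma)\le\mu_{k_-}\le\mu_{k_+}\le\mu(1+50\gamma).\tag{5}$$

Let $\omega(x)=\max\big(0,\,1-\big||x|-n/2\big|/\sqrt n\big)$ and $g=(f-\mu)\omega$. Then $\mathbf E\omega\ge\frac12$ and $\|g\|\le\|f-\mu\|\le\sqrt\mu$. By (5), $\mu_k\ge\mu/2$ wherever $\omega>0$, so
$$\langle f-\mu,g\rangle\ge(1-\mu)^2\,\mathbf E[f\omega]\ge\mu/16.$$

Let $y<z$ be the ends of a uniformly random edge of the cube. Then
$$(g(z)-g(y))^2\le2\,(f(z)-f(y))\,[\omega(z)>0]+2(f(y)-\mu)^2/n .$$
The event $|y|=k$ has probability at most $1/\sqrt n$, and on it $f(z)-f(y)$ has mean $\mu_{k+1}-\mu_k$. Also $y$ has density at most $2$ with respect to $U$. Summing over $k$ and using (5),
$$\sum_S|S|\,\hat g(S)^2=\frac n4\,\mathbf E(g(z)-g(y))^2\le\frac n4\Big(\frac{200\gamma\mu}{\sqrt n}+\frac{4\mu}n\Big)=(50K+1)\mu .$$
The part of $g$ of degree above $D$ therefore has norm at most $\sqrt\mu/32$. By the Cauchy–Schwarz inequality, $\mu/16\le\|P\|\sqrt\mu+\mu/32$, and the claim follows. □

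**Claim 2.** If $K\le c_0\log n$, then some variable has gap at least $\gamma$.

**Proof.** We follow [11]. By hypercontractivity [17, Chapter 9], a $0/1$-valued function $\phi$ of mean $\delta$ satisfies $\sum_{|S|\le D}\hat\phi(S)^2\le3^D\delta^{3/2}$. Applied to $f$, this and Claim 1 give $\mu\ge n^{-1/5}$.

By Hoeffding's inequality, every threshold with $|k-n/2|>\sqrt{n\ln n}+1$ has gap at most $n^{-2}/v$. Since $\sum_ix_i=\sum_kTh_k$ and $\mathrm{gap}(x_i)=I_i(f)/(4v)$, we obtain
$$\frac{I(f)}{4v}=\sum_k\mathrm{gap}(Th_k)\le(2\sqrt{n\ln n}+3)\gamma+\frac1{nv}=O(\log^2n).$$

Now apply the hypercontractive bound to each $0/1$-valued function $f|_{x_i=1}-f|_{x_i=0}$, whose mean is $I_i(f)$. Summing over $i$,
$$\frac v{1024}\le\|P\|^2\le3^D\sum_iI_i(f)^{3/2}\le3^D\,I(f)\max_iI_i(f)^{1/2}.$$
Hence some $i$ has $I_i(f)\ge n^{-1/5}$. For this $i$, $\mathrm{gap}(x_i)\ge I_i(f)\ge\gamma$. □

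**Claim 3.** If Step 2 is performed, one of its candidates has gap at least $1/3000\ge\gamma$.

**Proof.** For some $j\le n+1$ we have $2^{-j}=\theta v$ with $\frac12<\theta\le1$. Since $|u-\mathrm{clip}(u)|\le u^2/4$ for all real $u$, and $|f-\mu|\le1$, Claim 1 gives
$$\mathrm{gap}(\mathrm{clip}(\theta P))\ge(\theta-\theta^2/4)\|P\|^2/v>1/2400 .$$
Also $\mathrm{gap}(\chi_S)=\hat f(S)/v$, so $\|\tilde P-P/v\|\le n^{-D/2}$. Truncation does not increase distances. Replacing $\theta P$ by $2^{-j}\tilde P$ therefore changes the gap by at most $n^{-D/2}$. □

This completes the proof of Theorem 5. □

**Corollary 6** *For every constant $a$ there are constants $c,C>0$ with the following property. Among statistical learners that draw at most $n^a$ examples, the least cost of learning monotone functions with group size $m$ is $n^{O(1)}$ for $m\ge Cn/\log^2n$, and is $n^{\Theta(\sqrt{n/m})}$ for $C\le m\le cn/\log^2n$.*

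**Proof:** For the upper bounds apply Theorem 5, first with $K=c_0\log n$ and then with $K$ a sufficiently large constant multiple of $\sqrt{n/m}$.

For the lower bound, let $K$ be the largest multiple of $400$ not exceeding $\frac1{10}\sqrt{n/m}$. If $c$ is small enough, then $K\ge\max(160,20a)\log n$ and $K\ge\frac1{20}\sqrt{n/m}$. By Theorem 2, a learner of cost at most $n^{K/5000}$ has expected advantage at most $0.4$ on some monotone target, so it does not satisfy Definition 1. □
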